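# Learning Curves in the Thermodynamic Limit for Markov Decision Processes with Undiscounted Rewards and Bounded Bias Span

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a good policy for a Markov decision process (MDP) with undiscounted rewards be learned from a bounded number of samples per state, however many states there are? This is the thermodynamic limit $T=\alpha N$, $N\to\infty$, in which Saul and Singh bounded the learning curve of one example. The known general guarantees contain a factor $\ln N$ and are vacuous in this limit. We consider all weakly communicating MDPs with $A$ actions, rewards in $[0,1]$, and optimal bias span at most a known constant $H$, accessed through a simulator. We give an adaptive algorithm that returns a randomized stationary policy with expected loss $O(H\sqrt{A/\alpha}\,\ln^{7/2}\alpha)$ per unit time. The bound holds for every $N$ and needs no mixing assumption. The exponent $1/2$ is optimal, although a factor $\sqrt H$ and logarithms of $\alpha$ separate our upper and lower bounds. With random rewards, both features of the algorithm are necessary. At every finite $\alpha$, the limiting worst-case loss is $1$ for deterministic policies and at least $1/4$ for nonadaptive sampling.

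## 1 Introduction

An agent that learns to control a large Markov environment has only a few observations of each state. Its learning curve describes how much return it forfeits as a result. Saul and Singh [11] proposed to study this curve, for undiscounted rewards, in the thermodynamic limit familiar from supervised learning [6]. The exploration time $T$ and the number of states $N$ tend to infinity with $\alpha=T/N$ fixed. For one example, and a learner that spends $T$ steps on each of $2^N$ policies, they obtained a bound on the loss that decays as $\alpha^{-2/3}$. They asked which learning behaviors occur in other MDPs, and which features make learning hard.

Later work has given sharp answers in a different regime. Let $A$ be the number of actions and $H$ the span of the optimal bias. With a simulator, about $NAH/\epsilon^2$ samples are necessary and sufficient for loss $\epsilon$, up to logarithms [14, 16]. Zurek and Chen [17] recently determined the logarithm for nonadaptive sampling: the cost at failure probability $p$ is of order $NAH\epsilon^{-2}\ln(NA/p)$. Their hard instances have span at least of order $\log_A N$. Adaptive sampling removes the corresponding logarithm for bandits [5]. Logarithms have also been removed from the leading term of episodic regret, with a remainder quadratic in $N$ [15]. For undiscounted rewards, moreover, small regret does not by itself identify a good policy [13]. None of these results decides whether MDPs of bounded span can be learned at all at finite $\alpha$.

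The difficulty is specific to undiscounted rewards. At finite $\alpha$, the data may be misleading at a positive fraction of the states. A policy's return is an average over its own stationary distribution, and transitions too rare to observe can concentrate this distribution on the states where the policy is wrong.

In this paper we show that learning is nevertheless possible for all weakly communicating MDPs with a known bound on the span. Here $T$ counts all calls to a simulator. For fixed $A$ and $H$, the worst-case loss in the thermodynamic limit is as follows.

| Sampling | Deterministic stationary policy | Randomized stationary policy |
|---|---|---|
| nonadaptive | $1$ for every $\alpha$ | at least $1/4$ for every $\alpha$ |
| adaptive | $1$ for every $\alpha$ | $\alpha^{-1/2+o(1)}$ as $\alpha\to\infty$ |

Thus the cost of a fixed small loss is exactly linear in $N$, and it rises to at least order $N\ln N$ if either adaptivity or randomization is given up. Randomization is needed even though an optimal policy can always be taken deterministic.

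The main idea is that a stationary distribution cannot concentrate on errors that are independent across states, provided the policy is slightly randomized. Planning separately at every state would give independence, but at a cost exponential in $H/\epsilon$. We instead share almost all of the work and let each state check the shared answer with its own samples. An error in the shared work then increases the number of samples used, without making a wrong decision likely.

Several components are borrowed. We use decreasing optimistic values as in Delayed Q-learning [12], phased value iteration [9], sparse sampling [8], and policy switching [1]. Our estimator combines reuse of a sample until a threshold is crossed [3] with the binary counter of ref. [4]. A dyadic decomposition of value differences also appears in ref. [2].

Section 2 defines the problem, states the results, and proves the lower bounds. Section 3 shows why independent errors are harmless. Section 4 develops estimates whose cost per state does not depend on $N$. Section 5 combines them into the upper bound, and section 6 lists the remaining gaps. Two concentration arguments are given in the appendices.

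## 2 Markov Decision Processes

### 2.1 Background

There are $N$ states and $A\ge2$ actions. A *query* at a state-action pair $x=(s,a)$ returns an independent draw of the reward $R\in[0,1]$ and the next state $S'$. We write $r(x)=\mathbb E R$ and $P_xf=\mathbb Ef(S')$.

We assume the MDP is weakly communicating: it consists of a closed communicating set and possibly some states that are transient under every policy. The optimal return per unit time $v^*$ is then a constant, and there is a bias function $h$ with [10]

$$v^*+h(s)=\max_a\,[\,r(s,a)+P_{s,a}h\,].\tag{1}$$

For $H\ge1$, let $\mathcal M(N,A,H)$ be the class of such MDPs for which eq. (1) has a solution with $0\le h\le H$. Suboptimal policies may mix arbitrarily slowly.

A stationary policy $\pi$ chooses action $a$ at $s$ with probability $\pi(a|s)$. Its return $v^\pi$ is the long-run expected reward per step from the worst initial state.

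### 2.2 Learning curves

A learner knows $N,A,H$, makes at most $T$ queries, and outputs a stationary policy. It is *nonadaptive* if its queries are chosen, possibly at random, before any answer is seen. The worst-case learning curve is

$$L(N,T)=\inf_{\text{learners}}\ \sup_{\mathcal M(N,A,H)}\ \mathbb E\,[v^*-v^\pi].\tag{2}$$

Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

**Theorem 1.** *For all $N,A,H$ and $\epsilon,p\in(0,1/2]$, there is an adaptive learner that makes at most*

$$C\,NA\,\frac{H^2}{\epsilon^2}\,\ln^7\!\Big(\frac{AH}{\epsilon p}\Big)\tag{3}$$

*queries and outputs a randomized stationary policy $\pi$. For every MDP in $\mathcal M(N,A,H)$, it achieves $v^*-v^\pi\le\epsilon$ with probability at least $1-p$.*

**Theorem 2.** *Fix $A\ge2$ and $H\ge1$.*

*(a) For $N\ge2$ and $\alpha>0$, we have $L(N,\alpha N)\ge C^{-1}\min\{1,\sqrt{AH/\alpha}\}$.*

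*(b) Let $N\to\infty$ with $T=o(N\ln N)$. If the learners in eq. (2) must output deterministic policies, the loss tends to $1$.*

*(c) In the same limit, if the learners must be nonadaptive, the loss is at least $1/4-o(1)$, even with randomized policies.*

Take $p=\epsilon=CH\sqrt{A/\alpha}\,\ln^{7/2}\alpha$ in Theorem 1, using the trivial bound $L\le1$ if this exceeds $1/2$. For all $N\ge2$ and $\alpha\ge3$ we obtain

$$C^{-1}\min\Big\{1,\sqrt{\frac{AH}{\alpha}}\Big\}\ \le\ L(N,\alpha N)\ \le\ CH\sqrt{\frac A\alpha}\,\ln^{7/2}\alpha.\tag{4}$$

Neither bound involves $N$, so both hold in the thermodynamic limit.

### 2.3 Examples

Three examples prove Theorem 2. In each we choose the MDP at random and bound the average loss. Every policy in these examples has a single recurrent class.

**Noisy cells: part (a).** We use the two-state construction of ref. [7]. There are $k=\lfloor N/2\rfloor$ cells, each with a low state paying $0$ and a high state paying $1$. A leftover state is an unreachable copy of a high state. Put $q=1/(2H)$ and $\Delta=\min\{1/2,\sqrt{AH/\alpha}/40\}$.

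From the high level the agent falls with probability $q$. From the low level it rises with probability $q$, except that one uniformly chosen action in each cell rises with probability $q(1+\Delta)$. After each step the cell is redrawn uniformly with probability $\iota$, keeping the level. The bias span is $1/[q(2+\Delta)]\le H$.

Let $f_j$ be the probability that $\pi$ gives to the better action in cell $j$. The stationary cell is uniform. As $\iota\to0$, the return within cell $j$ tends to $(1+\Delta f_j)/(2+\Delta f_j)$, uniformly in $\pi$. This falls short of $v^*$ by at least $\Delta(1-f_j)/7$.

At most $k/8$ cells receive more than $24\alpha$ queries. Fix $j$, halt the learner just before it exceeds this number in cell $j$, and compare with the MDP in which cell $j$ has no better action. Each query at the action that differs contributes relative entropy at most $4q\Delta^2$. Pinsker's inequality, averaged over that action, gives

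$$\mathbb E\big[f_j\mathbf 1\{\text{not halted}\}\big]\le \frac1A+\sqrt{\frac{24\alpha\cdot4q\Delta^2}{2A}}\le\frac58 .$$

The mean of the $f_j$ therefore has expectation at most $3/4$. Letting $\iota\to0$ gives $L\ge\Delta/28$.

**Deep mines: part (b).** Fix a small $\eta>0$ and let $\iota=N^{-2}$. Each state has one good action, chosen independently and uniformly. It pays a Bernoulli reward of mean $1-\eta$ and jumps to a uniform state with probability $\iota$. The other actions pay Bernoulli rewards of mean $\eta$ and jump with probability $\iota^2$. Without a jump the agent stays in place. Here $h=0$ and $v^*=1-\eta$.

Stationary mass is inversely proportional to jump probability. A deterministic policy with even one bad action thus has return at most $\eta+N\iota$.

Deleting the jumps changes the law of the data by at most $\iota T=o(1)$ in total variation. Without jumps, the good actions are independent given the data. At a state with $n$ queries, any two candidates have likelihood ratio at least $\eta^n$, so any choice is bad with posterior probability at least $\eta^n/2$. Half of the states have $n\le2T/N=o(\ln N)$. All choices are therefore good with probability at most $(1-N^{-o(1)})^{N/2}\to0$. The limiting loss is at least $1-2\eta$, and $\eta$ is arbitrary.

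**Hidden witnesses: part (c).** Fix a nonadaptive learner, and keep $\eta$ and $\iota$ as above. Form $k=\lfloor N^{1/4}\rfloor$ cells, each with two *hubs* and $K=\lfloor N/k\rfloor-2$ *gates*. The hubs are the $2k$ states with the smallest expected numbers of queries. In each cell, independently and uniformly, declare one hub *rich* and select an ordered list of $k$ gates as *witnesses*. The other gates are *ordinary*. Put $v^*=(1-\eta)/2$. The dynamics are as follows.

- A hub pays a Bernoulli reward of mean $1-\eta$ if it is rich and $\eta$ otherwise. It leads to a uniform ordinary gate of its cell.
- At a gate, action 1 points to the first hub of the cell and all other actions point to the second. The agent moves to that hub with reward $0$, unless a *rare move* occurs, which pays $v^*$.
- From an ordinary gate, the rare move has probability $\iota$ and leads to the first witness.
- From a witness, it has probability $(1+\eta)\iota$ if the action points to the rich hub, and $\iota$ otherwise. It leads to the next witness or, from the last witness, to a uniform ordinary gate of a uniform cell.

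Leftover states act as unreachable gates without rare moves. Eq. (1) holds with $h=0$ at gates, $h=v^*$ at rich hubs, and $h=\eta-v^*$ at the other hubs. The span is at most $1$.

Compare this with a model that has no rare moves, and in which hubs lead to all $K$ gates of their cell uniformly. The expected number of hub queries is $o(k\ln N)$. The two models can therefore be coupled to give the same data, except with probability $o(k^2\ln N/K)+2\iota T=o(1)$.

Let $p_i$ be the probability that $\pi$ points to the rich hub at gate $i$, and let $\bar p_j$ be its average over cell $j$. In the comparison model, with probability $1-o(1)$, half of the cells receive $o(\ln N)$ hub queries. Given the data, each such cell independently has $\bar p_j\le1/2$ with probability at least $N^{-o(1)}$, by the likelihood bound of part (b). So with probability $1-o(1)$ some cell has $\bar p_j\le1/2$.

In that model the witnesses are also independent of the data and of the rich hubs. By Hoeffding's inequality for sampling without replacement, with probability $1-o(1)$ the average of $p_i$ over the witnesses is within $\eta$ of $\bar p_j$ in every cell. The coupling transfers both conclusions to the true MDP.

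The ordinary gates of cell $j$ have equal stationary masses; let $m_j$ be their sum. The flow through the rare move of the last witness is $\iota^{k+1}m_j\prod_i(1+\eta p_i)$, with the product over witnesses. This flow is redistributed equally among the cells, so balance requires

$$m_j\propto\exp\Big(-\sum_i\ln(1+\eta p_i)\Big).\tag{5}$$

Since $\eta p_i-\eta^2/2\le\ln(1+\eta p_i)\le\eta p_i$, the sum of $m_j$ over cells with $\bar p_j\ge1/2+4\eta$ is at most $ke^{-k\eta^2}=o(1)$. Gates have total mass $1/2+o(1)$, witnesses have mass $o(1)$, and the average of $p_i$ over ordinary gates is $\bar p_j+o(1)$. Rich hubs thus have mass at most $1/4+2\eta+o(1)$. The loss is at least $1/4-4\eta-o(1)$, which completes the proof of Theorem 2. ∎

## 3 Policy space

We now begin the proof of Theorem 1. After dividing the rewards by $H$ and rescaling $\epsilon$, it suffices to take $H=1$ and $1/\epsilon\ge2$ an integer, and to achieve loss $76\epsilon$. Set

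$$\delta=(\epsilon p/A)^{c},\qquad\Lambda=\ln(1/\delta).$$

We write $\mathrm{poly}$ for any quantity bounded by $(A\Lambda/\epsilon)^C$, with $C$ independent of $c$. Only finitely many such expressions occur. We fix the absolute constant $c$ so large that each satisfies $\delta\cdot\mathrm{poly}\le p/4$.

Given a function $W$ from states to $[-20,2]$, call action $a$ *sound* at $s$ if

$$r(s,a)+P_{s,a}W-W(s)\ge v^*-30\epsilon.\tag{6}$$

We cannot choose a sound action everywhere. The mines exploit a single deterministic error, and the witnesses exploit correlated errors. The following lemma shows that it is enough to avoid these two situations.

**Lemma 1.** *Fix $W$. Suppose the actions $a_s$ are independent across states, and each is unsound with probability at most $3\delta$. Then the policy*

$$\pi(a|s)=(1-\epsilon)\mathbf 1\{a=a_s\}+\epsilon/A\tag{7}$$

*satisfies $\Pr[v^*-v^\pi>76\epsilon]\le3\delta A/\epsilon^2$.*

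*Proof.* All policies of the form (7) have the same unique recurrent class. Let $\phi$ be the stationary distribution of $\pi$ and fix a recurrent state $s$. Let $t_a$ be the expected time to return to $s$ after taking action $a$ there and then following $\pi$. The $t_a$ depend only on the choices at other states, so $\nu(s)=1/\sum_at_a$ is independent of $a_s$.

The return-time formula $1/\phi(s)=\sum_a\pi(a|s)t_a$ gives $\nu(s)\le\phi(s)\le(A/\epsilon)\nu(s)$. Hence

$$\mathbb E\big[\phi(s)\mathbf 1\{a_s\text{ unsound}\}\big]\le\frac{3\delta A}{\epsilon}\,\mathbb E\nu(s)\le\frac{3\delta A}{\epsilon}\,\mathbb E\phi(s).$$

The total stationary mass $u$ of states with unsound choices thus has mean at most $3\delta A/\epsilon$. By stationarity,

$$v^*-v^\pi=\sum_{s,a}\phi(s)\pi(a|s)\,[\,v^*-r(s,a)-P_{s,a}W+W(s)\,].$$

The bracket is always at most $23$, and it is at most $30\epsilon$ for sound actions. So the loss is at most $53\epsilon+23u$. Markov's inequality for the event $u>\epsilon$ finishes the proof. ∎

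## 4 Estimation errors

To construct $W$ we introduce an auxiliary discount factor $\gamma=1-\epsilon$ and subtract a baseline $\lambda\in[0,1]$ from each reward. Put

$$B=22,\qquad \ell=\lceil\epsilon^{-1}\ln(100/\epsilon^2)\rceil,$$

so that $\gamma^\ell\le\epsilon^2/100$. Let $g(s,a)=v^*+h(s)-r(s,a)-P_{s,a}h\in[0,2]$. Every state has an action with $g=0$. Along any path with pairs $x_t=(s_t,a_t)$,

$$R_t-\lambda=(v^*-\lambda)-g(x_t)+h(s_t)-h(s_{t+1})+D_t,\tag{8}$$

where the $D_t$ are martingale differences with $|D_t|\le2$. A discounted sum of the terms $h(s_t)-h(s_{t+1})$ equals $h(s_0)$ minus a convex combination of values of $h$. Thus, for any stopping time $\tau\le\infty$,

$$\mathbb E\sum_{t<\tau}\gamma^t(R_t-\lambda)=\frac{v^*-\lambda}{\epsilon}\,(1-\mathbb E\gamma^\tau)-\mathbb E\sum_{t<\tau}\gamma^tg(x_t)+\xi,\qquad|\xi|\le1.\tag{9}$$

### 4.1 Trackers

A *tracker* for the pair $x$ is shown a finite, pointwise decreasing sequence of functions $V$ with values in $[-B,0]$. After each one it reports a number $Q(x)$. The report is *wrong* if it differs from $r(x)-\lambda+\gamma P_xV$ by more than $\epsilon$.

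The procedure that generates the sequence may use all previous reports, together with randomness independent of the tracker's samples. It must produce a finite decreasing sequence whatever the reports are.

**Lemma 2.** *For $0<\delta'\le1/2$, there is a tracker that makes at most $C\epsilon^{-2}\ln^3(1/\epsilon)\ln(1/(\epsilon\delta'))$ queries and is never wrong with probability at least $1-\delta'$.*

The proof is in appendix A. The bound does not involve the length of the sequence, which in our application grows with $N$.

### 4.2 Guides

A *guide* $\sigma$ assigns to each state either an action or the instruction to quit. If $\tau$ is the quitting time, its value is

$$V^\sigma(s)=\mathbb E_s\Big[\sum_{t<\tau}\gamma^t(R_t-\lambda)-B\gamma^\tau\Big].\tag{10}$$

We first find a guide that is good from most states. Start with $V=0$ and a tracker of generation $0$ at every pair. Trackers of generation $j$ use $\delta'=4^{-j}\delta$. Repeat the following $N$ times.

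1. While some state has $V(s)>-B$ and $V(s)>\max_aQ(s,a)+2\epsilon$, lower $V(s)$ by $\epsilon$ and show the new $V$ to all trackers.
2. Let $\sigma$ quit where $V=-B$ and maximize $Q$ elsewhere. Record $(V,\sigma)$.
3. Run a *probe*: follow $\sigma$ from a uniform state until it quits, also stopping with probability $\epsilon$ after each step.
4. If a tracker of generation $j$ has now had its pair used by $2^j$ probes, replace it by a fresh tracker of generation $j+1$.

Output one of the $N$ records, chosen uniformly.

**Lemma 3.** *This procedure makes at most $CNA\epsilon^{-2}\Lambda^5$ queries in expectation. For an independent uniform state $s$:*

*(i) $\Pr[V^\sigma(s)<V(s)-4]\le\delta\cdot\mathrm{poly}$.*

*(ii) If $\lambda\le v^*$, then $\Pr[V(s)<-2]\le\delta\cdot\mathrm{poly}$.*

*Proof.* Suppose $n_x$ probes use the pair $x$, and put $y_x=\ln(e+n_x)$. There are at most $Cy_x$ generations at $x$, with total cost at most $C\epsilon^{-2}\Lambda^3(\Lambda y_x+y_x^2)$. This expression is concave in $n_x$. The probes have expected total length at most $N/\epsilon$, so Jensen's inequality gives the query bound.

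(i) Fix a record. Let $w(s)$ be the probability that a probe from $s$ uses a pair whose current report is wrong. At quitting states $V=V^\sigma$. At any other state whose chosen pair $x$ has a correct report, step 1 ensures

$$(V-V^\sigma)(s)\le3\epsilon+\gamma P_x(V-V^\sigma).$$

Everywhere, $V-V^\sigma\le B+1/\epsilon$. Iterating until the first wrong pair gives $V-V^\sigma\le3+(B+1/\epsilon)w$.

A tracker of generation $j$ meets at most $2^j$ probes. The expected number of probes that use a wrong pair is therefore at most $NA\sum_j2^j4^{-j}\delta=2\delta NA$. So $\mathbb Ew(s)\le2\delta A$ for a uniform record and state, and Markov's inequality applies.

(ii) At each state choose a pair $x_s$ with $g(x_s)=0$. Let $I(s)$ indicate that some tracker of $x_s$ is ever wrong, so that $\mathbb EI(s)\le2\delta$. Suppose $I(s)=0$ and $V(s)<0$. Considering the last time $V(s)$ was lowered, and using that $V$ only decreases, we get

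$$V(s)\ge r(x_s)-\lambda+\gamma P_{x_s}V.$$

Since $h-1\le0$ and $\lambda\le v^*$, the function $h-1$ satisfies the reverse inequality. Hence $u=(h-1-V)_+$ obeys $u(s)\le\gamma P_{x_s}u+BI(s)$ at every state. The pairs $x_s$ are not random, so taking expectations gives $\max_s\mathbb Eu(s)\le2B\delta/\epsilon$. Finally, $V(s)<-2$ implies $u(s)>1$. ∎

The same procedure locates the optimal return.

**Lemma 4.** *With at most $CNA\epsilon^{-2}\Lambda^6$ expected queries, one can find $\lambda\in[0,1]$ that satisfies*

$$v^*-\epsilon\le\lambda\le v^*\tag{11}$$

*except with probability $\delta\cdot\mathrm{poly}$.*

*Proof.* Run the procedure and accept $\lambda$ if $V\ge-2$ on at least half of the states. By Lemma 3(ii), a value $\lambda\le v^*$ is accepted except with probability $\delta\cdot\mathrm{poly}$. If $\lambda\ge v^*+8\epsilon$, eqs. (9) and (10) give $V^\sigma\le-7$ for every guide. By Lemma 3(i), such a value is rejected except with probability $\delta\cdot\mathrm{poly}$.

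Bisect on multiples of $\epsilon$ with fresh runs, treating $0$ as accepted and $1+\epsilon$ as rejected. After at most $C\Lambda$ runs we have an accepted value whose successor is rejected. Barring the errors above, it lies within $8\epsilon$ of $v^*$. To obtain eq. (11), do this with $\epsilon/16$ in place of $\epsilon$, subtract $\epsilon/2$, and take the positive part. ∎

### 4.3 Tests

Now fix a guide $\sigma$ and a baseline satisfying eq. (11). By eq. (9), $V^\sigma\le2$.

**Lemma 5.** *There is a test at any state $s$ that uses at most $C\epsilon^{-2}\Lambda^2$ queries. Its probability $\kappa(s)$ of passing is at least $1-\delta$ if $V^\sigma(s)\ge-6$, and at most $\delta$ if $V^\sigma(s)\le-12$.*

*Proof.* Let $X$ be the return in eq. (10) from one walk truncated after $\ell$ steps. Its bias is at most $\gamma^\ell(B+1/\epsilon)\le\epsilon/8$.

By eq. (8), $X=M-G+\Xi$. Here $M$ is the discounted sum of the $D_t$, with $\mathbb EM=0$ and $\mathbb EM^2\le4/\epsilon$. The term $G\in[0,B+2/\epsilon]$ collects the gaps and the quitting charge, and $\Xi\in[-1,2]$. Thus $\mathbb EG\le3+|V^\sigma(s)|$ and $\mathbb EG^2\le(B+2/\epsilon)\mathbb EG$. It follows that

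$$\operatorname{Var}X\le C(1+|V^\sigma(s)|)/\epsilon.$$

By Chebyshev's inequality, an average of $C/\epsilon$ walks is within $1+(1+|V^\sigma(s)|)/7$ of $V^\sigma(s)$ with probability at least $3/4$. The median of $C\Lambda$ such averages has this accuracy with probability at least $1-\delta$. Let the test pass when the median is at least $-8$. ∎

The test defines a *stopped process*. After every transition, run a fresh test at the new state, and stop with no further reward if it passes. Let $U^\rho$ be the expected discounted sum of $R_t-\lambda$ in this process under a deterministic policy $\rho$. Let $U^*$ and $Q^*$ be the optimal state and state-action values. By eqs. (9) and (11),

$$U^\rho\le2,\qquad-1\le U^*\le2.\tag{12}$$

Because it stops where the guide is good, this process lets us confine expensive planning to the few remaining states.

### 4.4 Tables

A *table* of width $m$ holds $m$ independent steps of the stopped process for every pair $x$ and every level $j=1,\dots,\ell$. Starting from $Q_0=0$, define $Q_j(x)$ as the average over these entries of

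$$R-\lambda+\gamma\,\mathbf 1\{\text{not stopped}\}\max_aQ_{j-1}(S',a).\tag{13}$$

Let $\rho$ be greedy for $Q_\ell$, with a fixed rule for ties.

**Lemma 6.** *Let $0<\zeta<1$. For any baseline in $[0,1]$ and any stopping probabilities, a width $m\le C\epsilon^{-6}(\ell\ln A+\ln(1/\zeta))$ ensures, at each fixed state $s$,*

$$\Pr\big[\max_a|Q_\ell(s,a)-Q^*(s,a)|>\epsilon/4\big]\le\zeta,\qquad\Pr\big[U^\rho(s)<U^*(s)-1\big]\le\zeta.$$

We call $\zeta$ the *risk* of the table. The proof is in appendix B.

Computing $Q_\ell(s,\cdot)$ at one state reads at most $2(Am)^\ell$ entries, and only those need to be drawn. For a table of risk $\delta$ this costs at most $\Gamma$ queries, where $\Gamma$ is a known number with $\ln\Gamma\le\mathrm{poly}$.

## 5 Performance Bounds

**The learner.** First compute $\lambda$ by Lemma 4, and then a guide $\sigma$ by Lemma 3. Until the final step of the proof we assume eq. (11).

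Let $\rho$ be the greedy policy of one *shared table* of risk $\zeta=\min\{\delta,1/\Gamma\}$. This table has width $\mathrm{poly}$. We regard it as existing in full, but draw its entries only when they are needed. Define

$$W_1=V^\sigma,\quad W_2=U^\rho-14,\quad W_3=U^*-19,\quad W=\max\{W_1,W_2,W_3\}.\tag{14}$$

By eq. (12), $-20\le W\le2$. Each state $s$ now chooses $a_s$ using its own fresh samples.

1. Test $s$. If the test passes, choose $\sigma(s)$.
2. Otherwise estimate $V^\sigma(s)$ and $U^\rho(s)$ to within $\epsilon$, with total failure probability at most $\zeta$. By Hoeffding's inequality, $\mathrm{poly}$ walks of length $\ell$ suffice. If the estimate of $U^\rho(s)$ is at least $-5/2$, choose $\sigma(s)$ or $\rho(s)$, according to which of $W_1(s),W_2(s)$ has the larger estimate.
3. Otherwise use a private table of risk $\delta$ to estimate $Q^*(s,\cdot)$, and hence $W_3(s)$. Choose $\sigma(s)$, $\rho(s)$, or the private greedy action, according to which $W_i(s)$ has the largest estimate.

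If the instruction chosen is to quit, take any action. The output is the policy in eq. (7).

**Soundness.** Condition on $\lambda$, on $\sigma$, and on the entire shared table, however inaccurate the last two may be. Then $W$ is fixed and the $a_s$ are independent.

At each state, except with probability $3\delta$, the test does not pass wrongly and all private estimates are accurate. In that case the selected index $i$ satisfies $W_i(s)\ge W(s)-2\epsilon$:

- If the choice is made in step 1, then $W_1(s)>-12\ge\max\{W_2(s),W_3(s)\}$.
- If it is made in step 2, then $U^\rho(s)\ge-3$, so $W_2(s)\ge-17\ge W_3(s)$.
- If it is made in step 3, all three values have been estimated.

We claim that the chosen pair $x=(s,a_s)$ then obeys

$$W_i(s)\le r(x)-\lambda+\gamma P_xW+6\delta.\tag{15}$$

For $i=1$, we have $W_1(s)\ge-21>-B$, so the guide does not quit. The claim follows from its Bellman equation and $W_1\le W$.

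For $i=2,3$, write $W_i=U-b$ with $b=14$ or $19$. In both cases

$$U(s)\le r(x)-\lambda+\gamma P_x[(1-\kappa)U]+\epsilon.$$

At a state where $V^\sigma>-12$ we have $-b\le W$. At any other state, $\kappa\le\delta$ and $-b\le W+6$. Therefore

$$(1-\kappa)U-b=(1-\kappa)W_i+\kappa(-b)\le W+6\delta.$$

Substituting gives eq. (15), since the leftover term $\epsilon-\epsilon b$ is negative.

Finally, $\gamma P_xW\le P_xW+20\epsilon$, $\lambda\ge v^*-\epsilon$, and $\delta\le\epsilon$. So eq. (15) implies eq. (6). By Lemma 1, the loss exceeds $76\epsilon$ with probability at most $\delta\cdot\mathrm{poly}$.

**Exploration time.** Step 1 costs at most $CN\epsilon^{-2}\Lambda^2$ in total.

A state reaches step 3 only if $U^\rho(s)<-2$ or its estimate fails. By Lemma 6 and eq. (12), averaging over the shared table, this has probability at most $2\zeta$. The expected total cost of step 3 is at most $2N\zeta\Gamma\le2N$.

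It remains to count step 2 and the shared table. Call the shared entries at the pairs $(y,\cdot)$ the *page* of state $y$. To evaluate $\rho(y)$, draw the page of $y$ and the pages of all states reachable from it through unstopped entries. Each page is drawn at most once. Let $Z\le N$ be the number drawn.

Every state that reaches step 2 has its page drawn. So step 2 and the shared table together cost at most $Z\cdot\mathrm{poly}$ queries.

A page is drawn only after a test at its state has failed. That test belongs to step 1, to a walk in step 2, or to an entry of a page already drawn. There are at most $N+Z\cdot\mathrm{poly}$ such tests. Outside the set $F=\{s:V^\sigma(s)<-6\}$, each fails with probability at most $\delta$ given the past. Hence, given $\sigma$,

$$\mathbb EZ\le|F|+\delta\,(N+\mathrm{poly}\cdot\mathbb EZ),\tag{16}$$

so $\mathbb EZ\le2|F|+2\delta N$. By Lemma 3, $\mathbb E|F|\le N\delta\cdot\mathrm{poly}$. The expected cost of step 2 and the shared table is therefore at most $N\delta\cdot\mathrm{poly}\le N$.

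**A fixed budget.** On the event (11), the number of queries of the whole procedure has expectation at most $T_0=CNA\epsilon^{-2}\Lambda^6$. Abort a run when it is about to exceed $4T_0$ queries. This happens with probability at most $1/4+\delta\cdot\mathrm{poly}\le1/2$.

Make up to $\lceil\log_2(2/p)\rceil$ independent runs and return the policy from the first that finishes. If none does, return any policy; this has probability at most $p/2$. The probability that some run returns a policy with loss above $76\epsilon$ is at most $\delta\cdot\mathrm{poly}\le p/2$. The total number of queries is at most $CNA\epsilon^{-2}\Lambda^7$. Undoing the normalization of section 3 proves Theorem 1. ∎

**The role of slow policies.** Suppose that *every* deterministic policy has a constant return and a bias of span at most $H$. The example of ref. [11], at a fixed mining probability, is of this kind. Normalize to $H=1$ and draw a full table with $\lambda=0$ and no stopping. This sampling is nonadaptive, and its cost per state does not depend on $N$.

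The telescoping used in eq. (9) gives $|U^\rho-v^\rho/\epsilon|\le1$ for every $\rho$. By Lemma 6, the greedy deterministic policy then has loss at most $3\epsilon$ with probability at least $1-\zeta$. The flat learning curves of Theorem 2 therefore require suboptimal policies that mix arbitrarily slowly.

## 6 Conclusions

Given a simulator, weakly communicating MDPs with a known bound on the optimal bias span can be learned in the thermodynamic limit. The worst-case learning curve has exponent $1/2$. This is consistent with the exponent $2/3$ of ref. [11], which concerns a single example and measures time per policy. If the learner must sample nonadaptively or output a deterministic policy, the worst-case curve does not tend to zero.

Two gaps remain. The bounds in eq. (4) differ by a factor $\sqrt H$ and by logarithms of $\alpha$. Accordingly, eq. (3) improves on the bound of ref. [17] only when $\ln N$ is large compared with $H$ times a power of $\ln(AH/(\epsilon p))$. We also bound the limiting curve from above and below without showing that $L(N,\alpha N)$ converges. We do not know whether its true order is $\sqrt{AH/\alpha}$.

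## A Trackers

We prove Lemma 2. Put $\eta=\epsilon/5$, $K=2B/\eta$, $J=1+\lceil\log_2K\rceil$, and $m=\lceil C\epsilon^{-1}\ln(1/(\epsilon\delta'))\rceil$. By inserting intermediate functions, the tracker may assume that consecutive functions differ by at most $\eta$ everywhere.

The tracker keeps snapshots $V_0\ge V_1\ge\cdots$, where $V_0$ is the first function shown. At the start it computes estimates $\hat r$ of $r(x)$ and $z_0$ of $P_xV_0$. With $C\epsilon^{-2}\ln(1/\delta')$ queries, both are within $\eta$ except with probability $\delta'/3$.

**Taking snapshots.** After snapshot $V_{k-1}$, draw $m$ fresh next states. Take snapshot $V_k$ at the first function $V$ for which the average of $V_{k-1}-V$ over this batch is at least $\eta$. The report changes only at snapshots. All sampling stops after $K$ snapshots.

Condition on the past and on the outside randomness. Consider the sequence that would be shown if the report never changed again. It is independent of the batch, and it agrees with the actual sequence up to and including the next snapshot.

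Along this sequence, $f=V_{k-1}-V$ increases and takes values in $[0,B]$. Consider the last $f$ with $P_xf\le\eta/2$ and the first, if there is one, with $P_xf\ge2\eta$. By multiplicative Chernoff bounds, except with probability $2e^{-m\eta/(6B)}$, the former has batch average below $\eta$ and the latter has batch average at least $\eta$. By monotonicity, we then have $P_x(V_{k-1}-V)<2\eta$ before the next snapshot, and at that snapshot

$$\eta/2<P_x(V_{k-1}-V_k)\le3\eta.\tag{17}$$

If this holds for each batch, there are fewer than $K$ snapshots after $V_0$, since $P_xV$ can fall by at most $B$.

**Estimating snapshots.** At snapshot $k$, let $b$ be the largest power of two dividing $k$. Average $V_{k-b}-V_k$ over $bmJ^2$ fresh next states, and subtract the result from $z_{k-b}$ to obtain $z_k$.

If eq. (17) has held so far, this difference has mean at most $3\eta b$ and variance at most $3B\eta b$. By Bernstein's inequality, its average errs by more than $\eta/J$ with probability at most $2e^{-m\eta/(7B)}$. Each $z_k$ is obtained from $z_0$ by at most $J$ such subtractions. When none of them fails, $|z_k-P_xV_k|\le2\eta$.

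**Reporting.** The tracker reports $\hat r-\lambda+\gamma z_k$, where $k$ is the latest snapshot. A union bound over at most $2K$ batches shows that, with probability at least $1-\delta'$, every report has error at most $\eta+2\eta+2\eta=\epsilon$.

The values of $b$ for $k\le K$ sum to at most $KJ$. The total number of queries is therefore at most $CKmJ^3$, as claimed. ∎

## B Tables

We prove Lemma 6. The quantities averaged in eq. (13) lie in $[-1/\epsilon,1/\epsilon]$. Call $(j,x)$ *off* if $Q_j(x)$ differs by more than $\epsilon^2/8$ from its mean given the lower levels. By Hoeffding's inequality, this has probability at most $q=2e^{-m\epsilon^6/128}$. Put

$$e_j(x)=\big(|Q_j(x)-Q^*(x)|-\epsilon/8-\gamma^j/\epsilon\big)_+.$$

Then $e_0=0$. The Bellman equation, with a maximum bounded by a sum, gives

$$e_j(x)\le\frac2\epsilon\,\mathbf 1\{(j,x)\text{ off}\}+P_x\sum_ae_{j-1}(\cdot,a).$$

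Hence $\mathbb Ee_\ell(x)\le2qA^\ell/\epsilon$ for every $x$.

Call $s$ *misjudged* if $\max_a|Q_\ell(s,a)-Q^*(s,a)|>\epsilon/4$. This forces $e_\ell(s,a)>\epsilon/10$ for some $a$. So each state is misjudged with probability at most $q'=20qA^{\ell+1}/\epsilon^2$.

Next, $U^*(s)-U^\rho(s)$ is the expected discounted sum of $U^*(s_t)-Q^*(s_t,\rho(s_t))$ along the stopped walk under $\rho$. Each term is at most $2/\epsilon$, and it is at most $\epsilon/2$ unless $s_t$ is misjudged. The probability of any $t$-step path under $\rho$ is at most $A^t$ times its probability under uniformly random actions. For a given table, therefore,

$$U^*(s)-U^\rho(s)\le\frac12+\frac{2\gamma^\ell}{\epsilon^2}+\frac2\epsilon\sum_{t<\ell}A^t\,{\Pr}_{\rm unif}[s_t\text{ is misjudged}].$$

The first two terms total at most $0.52$. The uniform walk does not depend on the table, so the last term has expectation at most $2q'A^\ell/\epsilon$. By Markov's inequality, the left side exceeds $1$ with probability at most $5q'A^\ell/\epsilon$. The stated width makes both this and $q'$ at most $\zeta$. ∎

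## References

[1] H. S. Chang, R. Givan, and E. K. P. Chong. Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dynamic Systems* 14, 2004.

[2] Z. Chen, C. Lu, and Z. Zhang. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.

[3] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NIPS*, 2015.

[4] C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

[5] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7, 2006.

[6] D. Haussler, M. Kearns, H. S. Seung, and N. Tishby. Rigorous learning curve bounds from statistical mechanics. *Machine Learning* 25, 1996.

[7] T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR* 11, 2010.

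[8] M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49, 2002.

[9] M. Kearns and S. Singh. Finite-sample convergence rates for Q-learning and indirect algorithms. *NIPS*, 1998.

[10] M. Puterman. *Markov Decision Processes*. Wiley, 1994.

[11] L. K. Saul and S. P. Singh. Learning curve bounds for a Markov decision process with undiscounted rewards. *COLT*, 1996.

[12] A. Strehl, L. Li, E. Wiewiora, J. Langford, and M. Littman. PAC model-free reinforcement learning. *ICML*, 2006.

[13] A. Tuynman, R. Degenne, and E. Kaufmann. Finding good policies in average-reward Markov decision processes without prior knowledge. arXiv:2405.17108, 2024.

[14] J. Wang, M. Wang, and L. F. Yang. Near sample-optimal reduction-based policy learning for average reward MDP. arXiv:2212.00603, 2022.

[15] G. Zamir, V. Boone, M. Zurek, and Y. Chen. Closing the log gap: minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.

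[16] M. Zurek and Y. Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. *NeurIPS*, 2024.

[17] M. Zurek and Y. Chen. Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
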